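\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{On delegation and neutrality for cooperative games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine all the efficient values for transferable utility cooperative games with a priori unions, defined for every finite number of players, that have two properties: replacing a union by a delegate does not affect the other players, and drawing the unions by lot does not affect expected payoffs. No additivity, symmetry, monotonicity or continuity of the value is assumed. There is exactly one such value for each symmetric two-person sharing rule, namely the Owen value of the game in which every coalition is worth its two-person share against its complement. This holds on the class of all games, and also on each of the classes of monotonic, monotonic superadditive and simple games. The equal split yields the equal division value with a priori unions, and the standard rule yields the Owen value. The equal surplus division value has no extension with both properties. We illustrate the results with a cost sharing problem.
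\end{abstract}

\noindent\textbf{Keywords:} cooperative games, a priori unions, equal division value, equal surplus division value, Owen value, veil of ignorance.

\section{Introduction}

Agents who share a benefit or a cost often come in groups: apartments lie on floors, workers belong to trade unions, and legislators sit in parties. A sharing rule designed for individuals must then be adapted to the groups. One would like to know how to do it, and for which rules it can be done in a satisfactory way.

The standard model is that of games with a priori unions, for which Owen (1977) extended the value of Shapley (1953). Alonso-Meijide et al.\ (2020) do the same for the two basic egalitarian values, and the two cases turn out to be quite different. For the equal division value they find one natural extension. For the equal surplus division value (Driessen and Funaki, 1991) they find three, and they suggest that the poor behavior of the third may be due to its lack of the quotient game property. Gon\c{c}alves-Dosantos and Alonso-Meijide (2021) add two more. This raises the question of whether the right extension of the equal surplus division value is still to be found, or whether only very special values adapt well to unions.

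The usual axiomatic results do not address this question, because their hypotheses already say a good deal about the value without unions. Owen (1977) and Alonso-Meijide et al.\ (2020) use additivity and prescribe the payoffs of certain special players. V\'azquez-Brage et al.\ (1997) take the value without unions as given. Khmelnitskaya and Yanovskaya (2007) dispense with additivity by using the marginality principle of Young (1985). Winter (1992) adapts the reduced game property of Hart and Mas-Colell (1989). Similarly, the mixtures of the Shapley and equal division values (Joosten, 1996) have been derived from a monotonicity property in Casajus and Huettner (2014), and from linearity and a condition on null players in Gon\c{c}alves-Dosantos et al.\ (2026).

We use instead two properties that speak only about the role of the unions. The first one, \emph{delegation}, says that the players outside a union are not affected if the union is replaced by a single representative. It implies the quotient game property and the coordination property of G\'omez-R\'ua and Vidal-Puga (2010), and it is related to the amalgamation axioms of Lehrer (1988) and Albizuri (2008). The second one, \emph{neutrality}, says that if the players are assigned by lot to unions of given sizes, then their expected payoffs are their payoffs without unions. It is known that the Owen value has this property (Casajus, 2009).\footnote{The same averaging formula is obtained in an article in the Central European Journal of Operations Research, doi: 10.1007/s10100-009-0100-8.} We are not aware of any previous converse.

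In this paper we find all the efficient values, defined for every finite number of players, that satisfy delegation and neutrality. Each property alone can be met by an extension of any anonymous value. Together, they leave nothing to choose but a symmetric rule for two-person games: one must give each coalition its share, according to that rule, against the complementary coalition, and then compute the Owen value of the resulting game. Confronting each coalition with its complement is an old idea; see Harsanyi (1963), Evans (1996) and Kohlberg and Neyman (2018). What is new is that this construction, including its symmetry and the random order formula, is forced by the two properties. The proof works on the class of all games and within each of the classes of monotonic, monotonic superadditive and simple games.

It follows that the extension of the equal division value in Alonso-Meijide et al.\ (2020) and the Owen value are two cases of one formula. It also follows that, among the values that are standard for two-person games, only the Shapley value has an extension with both properties. This rules out the equal surplus division value, and also nonlinear values such as the prenucleolus.

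In Section 2 we illustrate the two properties with the costs of an elevator. In Section 3 we define them formally and introduce the bilateral values. In Section 4 we prove the characterization, together with a second one in which neutrality is required only for unions of equal size. In Section 5 we draw the consequences for the egalitarian values and the Owen value. Section 6 contains some final remarks.

\section{An example}

Consider the building studied in Alonso-Meijide et al.\ (2020). It has one apartment on the first floor, two on the second and three on the third, and the owners have to share the cost of an elevator, which is 120 thousand euros. Following the cost components given in that paper, we take the cost of serving a non-empty set $S$ of apartments to be
\[
v(S)=60+10\,(\mbox{number of floors in }S)+10\,(\mbox{highest floor in }S).
\]
Thus a single apartment costs 80, 90 or 100, depending on its floor. We compare the extension $ED^U$ of the equal division value, the three extensions $ESD1^U$, $ESD2^U$ and $ESD3^U$ of the equal surplus division value, and the Owen value $Ow$. Their formulas are recalled in Section 3.

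Table \ref{table1} shows what the first floor pays in four situations. In the first one the unions are the floors. The second one differs from the first only in that the three owners on the third floor are represented by one of them. In the third one there are no unions. In the fourth one the owners are divided by lot into three pairs, and we give the expected payment over the 15 possible pairings.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|r|r||r|r|}
\hline
 & Floors & With a delegate & No unions & Random pairs \\ \hline
$ED^U$ & 40 & 40 & 20 & 20 \\ \hline
$ESD1^U$ & 30 & 30 & 6.67 & 20.33 \\ \hline
$ESD2^U$ & 30 & 30 & 6.67 & 12.33 \\ \hline
$ESD3^U$ & $-66.67$ & 0 & 6.67 & 6.67 \\ \hline
$Ow$ & 33.33 & 33.33 & 21.67 & 21.67 \\ \hline
\end{tabular}
\end{center}
\caption{Payment of the apartment on the first floor}
\label{table1}
\end{table}

It is reasonable to ask that the first two columns agree, since the way in which the third floor is represented is its own affair. It is also reasonable to ask that the last two agree, since otherwise a fair lottery that changes no cost would be systematically bad for some owner. Both $ED^U$ and $Ow$ pass the two tests, whereas each extension of the equal surplus division value fails one of them. We will see that no extension of that value can pass both tests in all games.

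\section{The bilateral values for TU-games with a priori unions}

In this section we introduce the notation, the values and the properties. Players are positive integers. A TU-game is a pair $(N,v)$, where $N$ is any non-empty finite set of players and $v:2^N\to\mathbb{R}$ satisfies $v(\emptyset)=0$. We write $n=|N|$ and $s=|S|$, and we omit $N$ when it is clear. A coalition $S$ is \emph{proper} if $\emptyset\neq S\neq N$. For non-empty $S$, the game $e_S$ is $1$ at $S$ and $0$ elsewhere, and the unanimity game $u_S$ is $1$ at the supersets of $S$ and $0$ elsewhere.

A game is monotonic if $v(S)\le v(T)$ whenever $S\subseteq T$, and superadditive if $v(S)+v(T)\le v(S\cup T)$ whenever $S\cap T=\emptyset$. It is simple if it is monotonic, takes values in $\{0,1\}$ and has $v(N)=1$. Throughout the paper, $\D$ is any one of the following four classes:
\begin{itemize}
\item the class $\mathcal{G}$ of all TU-games;
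\item the monotonic games, the monotonic superadditive games, or the simple games. We call these three the \emph{restricted} classes.
\end{itemize}
Values are defined, and properties are required, only for games in $\D$.

A TU-game with a priori unions is a triplet $(N,v,P)$ with $(N,v)\in\D$ and $P=\{P_1,\dots,P_m\}$ a partition of $N$. We write $M=\{1,\dots,m\}$ and $p_k=|P_k|$. The partition is \emph{$q$-uniform}, or just \emph{uniform}, if all its unions have size $q$. The partition into singletons is $P^n$. The quotient game $(M,v/P)$ is given by $(v/P)(R)=v(\bigcup_{k\in R}P_k)$.

A value for TU-games with a priori unions is a map $g$ that selects for each $(N,v,P)$ a vector $g(N,v,P)\in\mathbb{R}^N$ whose coordinates add up to $v(N)$. Thus efficiency is part of the definition. Values for TU-games are defined in the same way. The \emph{underlying value} of $g$ is $f(N,v)=g(N,v,P^n)$, and we say that $g$ is an \emph{extension} of $f$. A value is \emph{anonymous} if it commutes with every renaming of the players.

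The equal division and equal surplus division values are $ED_i(v)=v(N)/n$ and $ESD_i(v)=v(i)+(v(N)-\sum_{j\in N}v(j))/n$. The extensions of Alonso-Meijide et al.\ (2020) are, for $i\in P_k$,
\begin{align*}
ED^U_i(v,P)&=\frac{v(N)}{mp_k},\\
ESD1^U_i(v,P)&=\frac{ESD_k(v/P)}{p_k},\\
ESD2^U_i(v,P)&=v(i)+\frac{ESD_k(v/P)-\sum_{j\in P_k}v(j)}{p_k},\\
ESD3^U_i(v,P)&=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{mp_k}.
\end{align*}

An order of $N$ is compatible with $P$ if the members of each union are consecutive. For any $(N,v)\in\mathcal{G}$, the Owen value $Ow_i(v,P)$ is the expected marginal contribution of $i$ to its predecessors in a uniformly random compatible order. The Shapley value is $Sh(v)=Ow(v,P^n)$. Let $\rho_P(S)$ be the probability that $S$ is an initial segment of the random order, so that $\rho_{P^n}(S)=1/\binom{n}{s}$. For every proper $S$,
\begin{equation}\label{eq:owen}
\sum_{i\in S}Ow_i(e_S,P)=\rho_P(S),\qquad Ow(e_{N\setminus S},P)=-Ow(e_S,P),
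\end{equation}
where the second equality is obtained by reversing the orders.

Let $\D_2$ be the set of triplets $(x,y,c)$ such that the two-person game with $v(1)=x$, $v(2)=y$ and $v(\{1,2\})=c$ belongs to $\D$. If $(N,v)\in\D$ and $S$ is proper, then $(v(S),v(N\setminus S),v(N))\in\D_2$.

\begin{defin}
A (symmetric) \emph{two-person rule} is a map $F:\D_2\to\mathbb{R}$ such that $F(x,y,c)+F(y,x,c)=c$. The \emph{bilateral value} generated by $F$ is
\[
Ow^F(N,v,P)=Ow(N,v^F,P),
\]
where $v^F(\emptyset)=0$, $v^F(N)=v(N)$ and, for every proper $S$,
\[
v^F(S)=F\bigl(v(S),v(N\setminus S),v(N)\bigr).
\]
\end{defin}

In a two-person game $Ow^F$ gives $F(x,y,c)$ to the first player, so different rules generate different values. Here are three examples.

\begin{itemize}
\item The \emph{equal split} $F(x,y,c)=c/2$ generates $ED^U$. Indeed, in any order the first and the last players contribute $v(N)/2$ to $v^F$ and the others contribute nothing. A player in $P_k$ is first with probability $1/(mp_k)$, and last with the same probability.
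\item The \emph{standard rule} $F(x,y,c)=(c+x-y)/2$ generates $Ow$. Indeed, $v^F$ is the average of $v$ and its dual game, and reversing the orders shows that these two games have the same Owen value.
\item On monotonic games, the \emph{proportional rule} $F(x,y,c)=cx/(x+y)$, with $F(0,0,c)=c/2$, generates a value that is not additive.
\end{itemize}
Table \ref{table2} displays these three values in the example of Section 2, with the floors as unions.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|r|r|r|}
\hline
 & Equal split & Proportional rule & Standard rule \\ \hline
3rd floor & 13.33 & 15.05 & 16.11 \\ \hline
2nd floor & 20 & 19.58 & 19.17 \\ \hline
1st floor & 40 & 35.68 & 33.33 \\ \hline
\end{tabular}
\end{center}
\caption{Payment per apartment according to three bilateral values}
\label{table2}
\end{table}

Now we state the properties. Take $(N,v,P)$, a union $B\in P$ and a player $j\in B$. \emph{Delegating} $B$ to $j$ produces the triplet $(N',v',P')$ in which $N'=(N\setminus B)\cup j$, the union $B$ is replaced by $\{j\}$, and $v'(S)$ is $v(S\cup B)$ if $j\in S$ and $v(S)$ otherwise. Clearly $(N',v')\in\D$.

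\bigskip\noindent\textbf{Delegation (DEL).} A value $g$ satisfies delegation if, whenever $(N',v',P')$ is obtained from $(N,v,P)$ by delegating a union $B$ to one of its members, $g_i(N',v',P')=g_i(N,v,P)$ for all $i\in N\setminus B$.

\bigskip For a permutation $\pi$ of $N$, let $\pi P=\{\pi(P_1),\dots,\pi(P_m)\}$.

\bigskip\noindent\textbf{Neutrality (NEU).} A value $g$ satisfies neutrality if, for all $(N,v,P)$,
\begin{equation}\label{eq:neu}
\frac{1}{n!}\sum_{\pi}g(N,v,\pi P)=g(N,v,P^n).
\end{equation}

\noindent\textbf{Weak neutrality (WNEU).} A value $g$ satisfies weak neutrality if (\ref{eq:neu}) holds whenever $P$ is uniform.

\bigskip Notice that in (\ref{eq:neu}) the unions are permuted but the game is not. By efficiency, it is equivalent to ask only that no player loses in expectation from the lottery.

To deal with WNEU we need a larger family of values, in which the two-person rule may depend on the weights of the two sides. The relevant weight of a coalition is the fraction of $v(N)$ that $ED^U$ assigns to it,
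\[
\mu_P(S)=\sum_{k\in M}\frac{|S\cap P_k|}{mp_k}.
\]

\begin{defin}
A \emph{weighted rule} is a family $\bF=(F_t)$ of maps $F_t:\D_2\to\mathbb{R}$, indexed by the rationals $t\in(0,1)$, such that
\[
F_t(x,y,c)+F_{1-t}(y,x,c)=c\qquad\mbox{and}\qquad F_t(0,0,c)=c/2.
\]
The \emph{weighted bilateral value} generated by $\bF$ is $Ow^{\bF}(v,P)=Ow(v^{\bF,P},P)$, where $v^{\bF,P}(\emptyset)=0$, $v^{\bF,P}(N)=v(N)$ and, for every proper $S$,
\[
v^{\bF,P}(S)=F_{\mu_P(S)}\bigl(v(S),v(N\setminus S),v(N)\bigr).
\]
\end{defin}

The bilateral values correspond to the weighted rules in which $F_t$ does not depend on $t$.

\begin{prop}\label{prop:exist}
Every weighted bilateral value satisfies DEL and WNEU. Every bilateral value satisfies DEL and NEU.
\end{prop}

\begin{proof}
Contracting a union to one player in a uniformly random compatible order gives a uniformly random compatible order. Hence $Ow$ satisfies DEL. Delegation preserves complements and weights, so it commutes with the transformation $v\mapsto v^{\bF,P}$. Thus $Ow^{\bF}$ satisfies DEL.

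If $\pi$ is uniformly random, a uniformly random order compatible with $\pi P$ is a uniformly random order of $N$. Hence $Ow$ satisfies (\ref{eq:neu}), and so does $Ow^{\bF}$ whenever $v^{\bF,\pi P}=v^{\bF,P^n}$ for all $\pi$. This is the case if $P$ is uniform, because then $\mu_{\pi P}(S)=s/n$. It is also the case for every $P$ if $F_t$ does not depend on $t$.
\end{proof}

\section{A characterization of the bilateral values}

In this section we prove the converse of Proposition \ref{prop:exist}. We first show that a value with DEL and WNEU is determined by its underlying value. Then we show that, in the underlying value, the effect of the worth of a proper coalition does not depend on any other proper coalition except its complement. Finally we compute these effects.

Call a map $\iota:2^{N'}\to2^N$ \emph{admissible} if $\iota(\emptyset)=\emptyset$, $\iota(N')=N$ and $\iota(X\cap Y)=\iota(X)\cap\iota(Y)$ for all $X,Y$. Such a map preserves inclusions and disjointness, so $(N',v\circ\iota)\in\D$ whenever $(N,v)\in\D$. Adding a null player is an operation of this form. So is the \emph{expansion} of a game, in which the players $k\in N$ are replaced by disjoint non-empty sets $Q_k$ and $\iota(X)=\{k:Q_k\subseteq X\}$.

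\begin{lem}\label{lem:del}
Let $g$ satisfy DEL and let $f$ be its underlying value.

(a) $f$ is anonymous, and $g$ has the quotient game property (QGP), that is, $\sum_{i\in P_k}g_i(N,v,P)=f_k(M,v/P)$ for all $k\in M$.

(b) Let $P=\{A,B_1,\dots,B_{m-1}\}$ and $P'=\{A,B'_1,\dots,B'_{m-1}\}$. Suppose that
\[
v\Bigl(X\cup\bigcup_{r\in R}B_r\Bigr)=v'\Bigl(X\cup\bigcup_{r\in R}B'_r\Bigr)
\]
for all $X\subseteq A$ and $R\subseteq\{1,\dots,m-1\}$. Then $g_i(N,v,P)=g_i(N',v',P')$ for all $i\in A$.
\end{lem}

\begin{proof}
By efficiency and DEL, a delegate receives the total payoff of its union. Suppose that $\{j\}\in P$ and $j'\notin N$. Add $j'$ as a null player and place it in the union of $j$. Delegating this union to $j$ gives back $(N,v,P)$, and delegating it to $j'$ gives the same triplet with $j$ renamed as $j'$. Hence renaming a player who forms a union alone changes no payoff. Passing through unused names, any set of such players can be renamed in any way. In particular, $f$ is anonymous. Delegating all the unions gives QGP, and delegating all the unions except $A$ gives (b).
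\end{proof}

Fix a player $i$, and let $A\in P$ be its union. A coalition is \emph{visible} under $P$ if each union other than $A$ is either contained in it or disjoint from it. By Lemma \ref{lem:del}(b), if $g$ satisfies DEL then $g_i(v,P)$ depends only on the worths of visible coalitions. The map that sends each coalition to its largest visible subset is admissible. Composing $v$ with it gives a game $v_P\in\D$, the \emph{reduction} of $v$, which agrees with $v$ on visible coalitions.

Write $v=\sum_{S\neq\emptyset}\lambda_Su_S$ and $\supp(v)=\{S:\lambda_S\neq0\}$. The \emph{complexity} of $v$ is the pair
\[
\Bigl(|\supp(v)|,\ \sum_{S\in\supp(v)}|N\setminus S|\Bigr).
\]
We order these pairs lexicographically, which is a well-ordering.

The \emph{atoms} of a family $\mathcal{S}$ of coalitions are the classes of players who belong to exactly the same members of $\mathcal{S}$. Let $\Pi_q(\mathcal{S})$ be the set of $q$-uniform partitions of $N$ under which all the members of $\mathcal{S}$ are visible.

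\begin{lem}\label{lem:comb}
Fix $i\in N$.

(a) If some member of $\supp(v)$ is not visible under $P$, then $v_P$ has smaller complexity than $v$.

(b) Let $\mathcal{S}$ have atoms $C_1,\dots,C_\ell$, and write $|C_j\setminus i|=r_jq+a_j$ with $0\le a_j<q$. If $\Pi_q(\mathcal{S})$ is non-empty, it consists exactly of the partitions obtained as follows: choose $A_j\subseteq C_j\setminus i$ with $|A_j|=a_j$ for each $j$, form the union $\{i\}\cup A_1\cup\dots\cup A_\ell$, and divide the rest of each $C_j$ into $r_j$ unions of size $q$.
\end{lem}

\begin{proof}
(a) Let $\bar S$ be the smallest visible coalition containing $S$. Then $v_P=\sum_S\lambda_Su_{\bar S}$. If $S\mapsto\bar S$ is not injective on $\supp(v)$, the first coordinate of the complexity decreases. Otherwise the first coordinate is unchanged and the second one decreases.

(b) All the members of $\mathcal{S}$ are visible if and only if each union other than $A$ lies in one atom. In that case $|(A\setminus i)\cap C_j|$ is congruent to $a_j$ modulo $q$ and smaller than $q$, so it equals $a_j$. Thus every member of $\Pi_q(\mathcal{S})$ has the stated form. If there is such a member, then $\sum_ja_j=q-1$, so every partition of the stated form belongs to $\Pi_q(\mathcal{S})$.
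\end{proof}

The next fact is a consequence of the theorem of Gottlieb (1966) on inclusion matrices. We include a short proof.

\begin{lem}\label{lem:subsets}
Let $Y$ be an infinite set and $0\le a\le b$. Let $\varphi$ be a real function on the $a$-element subsets of $Y$. If the sum of $\varphi$ over the $a$-element subsets of each $b$-element subset of $Y$ is zero, then $\varphi=0$.
\end{lem}

\begin{proof}
We use induction on $a$, the case $a=0$ being trivial. Take distinct $y,y'\in Y$. For each $(b-1)$-element set $K\subseteq Y\setminus\{y,y'\}$, subtract the equations for $K\cup y$ and $K\cup y'$. This shows that $T\mapsto\varphi(T\cup y)-\varphi(T\cup y')$ satisfies the hypothesis on $Y\setminus\{y,y'\}$ with $a-1$ and $b-1$, so it is zero. Hence exchanging one element never changes $\varphi$. Thus $\varphi$ is constant, and the constant must be zero.
\end{proof}

\begin{lem}\label{lem:unique}
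Two values that satisfy DEL and WNEU and have the same underlying value are equal. Moreover, every value that satisfies DEL and WNEU is anonymous.
\end{lem}

\begin{proof}
Let $d$ be the difference of the two values, and fix $i$, $m$ and $q$. We first prove that $d_i(N,v,P)=0$ whenever $i\in N$, $|N|=mq$ and $P$ is $q$-uniform. We use induction on the complexity of $v$, simultaneously for all such $N$.

By WNEU, the sum of $d_i(N,v,P)$ over all $q$-uniform $P$ is zero. If $P\notin\Pi_q(\supp(v))$, then $d_i(N,v,P)=d_i(N,v_P,P)=0$, by Lemma \ref{lem:comb}(a) and the induction hypothesis. Therefore
\begin{equation}\label{eq:sum}
\sum_{P\in\Pi_q(\supp(v))}d_i(N,v,P)=0
\end{equation}
for every game of the complexity under consideration. It remains to see that each term of this sum is zero.

Suppose that the sum is not empty, and use the notation of Lemma \ref{lem:comb}(b) for $\mathcal{S}=\supp(v)$. Choose pairwise disjoint infinite sets of players $Y_j\supseteq C_j\setminus i$ that do not contain $i$. Given sets $X_j\subseteq Y_j$ with $|X_j|=|C_j\setminus i|$, rename the players of $v$ so that $i$ is fixed and each $C_j\setminus i$ becomes $X_j$. The renamed game has the same complexity. It depends only on the sets $X_j$, since $v$ is invariant under permutations within atoms.

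Consider a term of (\ref{eq:sum}) for the renamed game, and let $\{i\}\cup A_1\cup\dots\cup A_\ell$ be the union of $i$, with $A_j\subseteq X_j$. There are $r_j$ other unions in the $j$-th atom, and the worth of a coalition depends only on which atoms it contains. By Lemma \ref{lem:del}(b), the term is a number $\varphi(A_1,\dots,A_\ell)$ that depends neither on the sets $X_j$ nor on the other unions. Each choice of $A_1,\dots,A_\ell$ occurs in the same positive number of terms. Hence, for all choices of $X_1,\dots,X_\ell$,
\[
\sum_{A_1\subseteq X_1,\,|A_1|=a_1}\cdots\sum_{A_\ell\subseteq X_\ell,\,|A_\ell|=a_\ell}\varphi(A_1,\dots,A_\ell)=0.
\]
Applying Lemma \ref{lem:subsets} to one coordinate at a time gives $\varphi=0$. This completes the induction.

Now let $P$ be arbitrary, and let $q$ be the size of the union of $i$. Delegate each of the other unions, and expand each delegate into a union of $q$ players. The new partition is $q$-uniform and, by Lemma \ref{lem:del}(b), $d_i$ has not changed. Hence $d=0$.

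Finally, let $g$ satisfy DEL and WNEU, and let $\sigma$ be a permutation of the positive integers. The value given by $g^\sigma_i(N,v,P)=g_{\sigma(i)}(\sigma N,\sigma v,\sigma P)$ also satisfies DEL and WNEU. By Lemma \ref{lem:del}(a) it has the same underlying value as $g$, so $g^\sigma=g$.
\end{proof}

Next we change the worths of single coalitions. For a proper $S$, let $v[S,x]$ be the game obtained from $v\in\D$ by setting the worth of $S$ equal to $x$. If $\D=\mathcal{G}$, we call every such pair $(S,x)$ a \emph{cut} of $v$. In a restricted class, $(S,x)$ is a cut of $v$ if $x\le v(S)$ and $v[S,x]\in\D$.

Lowering the worth of $S$ can violate only the inequalities in which $S$ is the larger coalition. Thus, in a restricted class, a number $x\le v(S)$ (with $x\in\{0,1\}$ for simple games) gives a cut if and only if
\begin{equation}\label{eq:cut}
x\ge v(X)\quad\mbox{for all }X\subsetneq S.
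\end{equation}
In the superadditive class, (\ref{eq:cut}) is to be read as $x\ge v(X)+v(Y)$ for all disjoint $X,Y\subsetneq S$. This criterion gives the following two facts, which are trivial if $\D=\mathcal{G}$.

\begin{itemize}
\item[(C1)] If $(S,x)$ and $(T,y)$ are cuts of $v$ and $S\neq T$, then $(S,x)$ is a cut of $v[T,y]$.
\item[(C2)] Let $(S,x)$ be a cut of $v$. Let $\iota$ be admissible, with $\iota(S')=S$ and $\iota(X)\neq S$ for all $X\subsetneq S'$. Then $(S',x)$ is a cut of $v\circ\iota$.
\end{itemize}
In particular, (C2) applies to an expansion with $S'=\bigcup_{k\in S}Q_k$, and to a reduction with $S'=S$ visible.

The next lemma plays the role that is usually played by additivity. Its proof compares two lotteries on the same $n(n-1)$ players, one with unions of size $n$ and one with unions of size $n-1$.

\begin{lem}\label{lem:key}
Let $g$ satisfy DEL and WNEU and let $f$ be its underlying value. If $(S,x)$ and $(T,y)$ are cuts of $(N,v)$ and $T\notin\{S,N\setminus S\}$, then
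\[
f(v)-f(v[S,x])=f(v[T,y])-f(v[T,y][S,x]).
\]
\end{lem}

\begin{proof}
The family $\{S,T\}$ has $\ell\ge3$ atoms, of sizes $n_1,\dots,n_\ell$. In particular $n\geq3$. Expand each $k\in N$ into a set $Q_k$ of $n-1$ players. Let $(N',v')$ be the expanded game and $Q=\{Q_k:k\in N\}$, and put $S'=\bigcup_{k\in S}Q_k$ and $T'=\bigcup_{k\in T}Q_k$.

Let $\mathcal{W}$ be the set of games in $\D$ with player set $N'$ of which $(S',x)$ and $(T',y)$ are cuts. By (C2), $v'\in\mathcal{W}$. Fix $i\in N'$. For $w\in\mathcal{W}$ and a partition $P$ of $N'$, define
\begin{align*}
\Delta_i(w,P)={}&g_i(w,P)-g_i(w[S',x],P)\\
&-g_i(w[T',y],P)+g_i(w[T',y][S',x],P).
\end{align*}
If $S'$ or $T'$ is not visible under $P$, the four terms cancel in pairs and $\Delta_i(w,P)=0$.

Consider first an $n$-uniform partition of $N'$. For both $S'$ and $T'$ to be visible, each of the $n-2$ unions that do not contain $i$ must lie in an atom of $\{S',T'\}$. But an atom of size $n_j(n-1)$ contains at most $n_j-1$ unions of size $n$, and
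\[
\sum_{j=1}^{\ell}(n_j-1)=n-\ell<n-2.
\]
Hence $\Delta_i(w,P)=0$ for all $n$-uniform $P$. By WNEU, the average of $g$ over the $n$-uniform partitions equals its average over the $(n-1)$-uniform partitions. Therefore
\begin{equation}\label{eq:delta}
\sum_{P\ (n-1)\text{-uniform}}\Delta_i(w,P)=0\qquad\mbox{for all }w\in\mathcal{W}.
\end{equation}

We show that every term of (\ref{eq:delta}) is zero, by induction on the complexity of $w$. There are three kinds of terms.
\begin{itemize}
\item If $S'$ or $T'$ is not visible under $P$, we already know that the term is zero.
\item Suppose that both are visible but some member of $\supp(w)$ is not. By (C2), $w_P\in\mathcal{W}$. The four games built from $w_P$ agree on visible coalitions with the four games built from $w$. Hence $\Delta_i(w,P)=\Delta_i(w_P,P)=0$, by Lemma \ref{lem:comb}(a) and the induction hypothesis.
\item The remaining partitions form the set $\Pi_{n-1}(\supp(w)\cup\{S',T'\})$. By Lemma \ref{lem:comb}(b), any of them is mapped to any other by a permutation that fixes $i$ and preserves every atom of this family. Such a permutation preserves $w$, $S'$ and $T'$. Since $g$ is anonymous by Lemma \ref{lem:unique}, all these terms are equal. By (\ref{eq:delta}), they are zero.
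\end{itemize}

In particular, $\Delta_i(v',Q)=0$ for all $i\in N'$. The quotients by $Q$ of the four games involved are $v$, $v[S,x]$, $v[T,y]$ and $v[T,y][S,x]$. Adding over $i\in Q_k$ and using QGP gives the $k$-th coordinate of the statement.
\end{proof}

To measure the effect of a coalition we use the following games. Given a proper $S\subset N$ and $(x,y,c)\in\D_2$, the \emph{test game} $w$ has $w(N)=c$ and, for $X\neq N$,
\[
w(X)=\begin{cases}x&\mbox{if }S\subseteq X,\\ y&\mbox{if }N\setminus S\subseteq X,\\ 0&\mbox{otherwise.}\end{cases}
\]
It belongs to $\D$; for superadditivity, notice that two disjoint coalitions of non-zero worth must be $S$ and $N\setminus S$. Both $(S,0)$ and $(N\setminus S,0)$ are cuts of $w$, and we write $w^\circ=w[S,0][N\setminus S,0]$.

For a weighted rule $\bF$, put $h_t(x,y,c)=F_t(x,y,c)-c/2$. The transformed games of $w$ and $w^\circ$ differ by $h_{\mu_P(S)}(x,y,c)(e_S-e_{N\setminus S})$. Hence, by (\ref{eq:owen}),
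\begin{equation}\label{eq:test}
Ow^{\bF}(w,P)-Ow^{\bF}(w^\circ,P)=2h_{\mu_P(S)}(x,y,c)\,Ow(e_S,P).
\end{equation}

\begin{theo}\label{th:weak}
A value for TU-games with a priori unions on $\D$ satisfies DEL and WNEU if and only if it is $Ow^{\bF}$ for a weighted rule $\bF$. This rule is unique.
\end{theo}

\begin{proof}
By Proposition \ref{prop:exist}, $Ow^{\bF}$ satisfies both properties, and by (\ref{eq:test}) it determines $\bF$. Conversely, let $g$ satisfy DEL and WNEU, and let $f$ be its underlying value.

\smallskip\emph{Step 1: definition of the rule.} Let $w$ be the test game for $S$ and $(x,y,c)$. By anonymity, the vector $f(w)-f(w^\circ)$ is constant on $S$ and on $N\setminus S$. By efficiency, its coordinates add up to zero. Hence it is a multiple of $Sh(e_S)$, and we can write
\begin{equation}\label{eq:h}
f(w)-f(w^\circ)=2h_{n,s}(x,y,c)\,Sh(e_S).
\end{equation}
Clearly $h_{n,s}(0,0,c)=0$. Since $w$ is also the test game for $N\setminus S$ and $(y,x,c)$, (\ref{eq:owen}) gives $h_{n,n-s}(y,x,c)=-h_{n,s}(x,y,c)$.

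We claim that $h_{nq,sq}=h_{n,s}$ for all $q$. Take a test game $w$ with $nq$ players for a coalition $S$ of size $sq$, and a $q$-uniform partition $P$. If $S$ is made up of whole unions, the quotients of $w$ and $w^\circ$ are the corresponding games with $n$ players. Then QGP, (\ref{eq:h}) and (\ref{eq:owen}) give
\[
\sum_{i\in S}\bigl(g_i(w,P)-g_i(w^\circ,P)\bigr)=2h_{n,s}(x,y,c)\Big/\binom{n}{s}.
\]
Otherwise $S$ splits at least two unions, because its size is a multiple of $q$. Then neither $S$ nor its complement is visible to any player, and $g(w,P)=g(w^\circ,P)$. The first case occurs for a fraction $\binom{n}{s}/\binom{nq}{sq}$ of the $q$-uniform partitions. So WNEU yields
\[
2h_{nq,sq}(x,y,c)\Big/\binom{nq}{sq}=2h_{n,s}(x,y,c)\Big/\binom{nq}{sq},
\]
which proves the claim. Thus $h_{s/n}=h_{n,s}$ is well defined, and $F_t=c/2+h_t$ is a weighted rule $\bF$. Let $\hat f$ be the underlying value of $Ow^{\bF}$.

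\smallskip\emph{Step 2: the effect of one cut.} Let $(S,0)$ be a cut of $(N,v)\in\D$. Put $x=v(S)$, $y=v(N\setminus S)$ and $c=v(N)$, and let $w$ be the test game for $S$ and $(x,y,c)$. Transform $v$ into $w$ by changing the worths of the proper coalitions $T\notin\{S,N\setminus S\}$ one at a time, in order of increasing size.

Each change is a cut. Indeed, in a restricted class $w\le v$ by monotonicity. When $T$ is reached, all its strict subsets already have their worths in $w$, so (\ref{eq:cut}) holds because $w\in\D$. By (C1), $(S,0)$ remains a cut throughout. Applying Lemma \ref{lem:key} at each change, we get
\[
f(v)-f(v[S,0])=f(w)-f(w[S,0]).
\]
So, for fixed $N$ and $c$, the left side is a vector $E_S(x,y)$ that depends only on $S$, $x$ and $y$. Passing from $w$ to $w^\circ$ in two cuts, (\ref{eq:h}) becomes
\[
E_S(x,y)+E_{N\setminus S}(y,0)=2h_{s/n}(x,y,c)\,Sh(e_S).
\]
Subtract the same equation for $(0,y,c)\in\D_2$. Since $E_S(0,y)=0$, we obtain
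\begin{equation}\label{eq:effect}
f(v)-f(v[S,0])=2\delta\,Sh(e_S),\quad\mbox{where }\delta=h_{s/n}(x,y,c)-h_{s/n}(0,y,c).
\end{equation}

\smallskip\emph{Step 3: conclusion.} The transformed games of $v$ and $v[S,0]$ for the partition $P^n$ differ by $\delta(e_S-e_{N\setminus S})$. By (\ref{eq:owen}), equation (\ref{eq:effect}) also holds for $\hat f$. Hence $f-\hat f$ is not changed by any cut of the form $(S,0)$.

Starting from any $v\in\D$, set the worths of the proper coalitions to zero, one at a time and in order of increasing size. Each change is a cut, and the final game is $v(N)e_N$. In that game both $f$ and $\hat f$ give $v(N)/n$ to everyone, by anonymity. Therefore $f=\hat f$, and Lemma \ref{lem:unique} gives $g=Ow^{\bF}$.
\end{proof}

Lotteries with unions of different sizes remove the dependence on the weights. This gives our main result.

\begin{theo}\label{th:main}
A value for TU-games with a priori unions on $\D$ satisfies DEL and NEU if and only if it is $Ow^F$ for a two-person rule $F$. This rule is unique.
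\end{theo}

\begin{proof}
By Proposition \ref{prop:exist} and Theorem \ref{th:weak}, it is enough to show that if $Ow^{\bF}$ satisfies NEU then $F_t$ does not depend on $t$. Fix $(x,y,c)\in\D_2$ and write $h_t$ for $h_t(x,y,c)$.

Apply (\ref{eq:neu}) to a test game $w$ and to $w^\circ$, subtract, and add over the players in $S$. By (\ref{eq:test}) and (\ref{eq:owen}), $h_{s/n}/\binom{n}{s}$ is the average over $\pi$ of $\rho_{\pi P}(S)h_{\mu_{\pi P}(S)}$. Since $\pi^{-1}(S)$ is uniformly distributed among the coalitions of size $s$, this means that
\begin{equation}\label{eq:mean}
h_{s/n}=\sum_{T\subset N,\ |T|=s}\rho_P(T)\,h_{\mu_P(T)}
\end{equation}
for every $P$ and $0<s<n$. We only need partitions with two unions, of sizes $p$ and $p'$.

If $s\le\min\{p,p'\}$, the first $s$ players of a compatible order belong to the same union, and (\ref{eq:mean}) reads
\[
2h_{s/(p+p')}=h_{s/(2p)}+h_{s/(2p')}.
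\]
Thus $H(z)=h_{1/(2z)}$ satisfies $2H((z+z')/2)=H(z)+H(z')$ for all rationals $z,z'\ge1$. For each $s$, the sequence $H(1+j/s)$, $j=0,1,\dots$, is then an arithmetic progression. Hence $H(z)=H(1)+(z-1)(H(2)-H(1))$. The same argument applies to $(y,x,c)$, and $h_t(x,y,c)=-h_{1-t}(y,x,c)$. So there are real numbers $\beta$ and $\gamma$ such that
\[
h_t=\begin{cases}
h_{1/2}+\beta\left(\frac{1}{t}-2\right)&\mbox{if }t\le1/2,\\[2pt]
h_{1/2}+\gamma\left(\frac{1}{1-t}-2\right)&\mbox{if }t\ge1/2.
\end{cases}
\]

Now take $p=1$ and $s=2$ in (\ref{eq:mean}). For $p'=3$ we get $2h_{1/2}=h_{2/3}+h_{1/3}$, that is, $\beta+\gamma=0$. For $p'=4$ we get $2h_{2/5}=h_{5/8}+h_{1/4}$, that is, $3\beta+2\gamma=0$. Therefore $\beta=\gamma=0$.
\end{proof}

\section{The egalitarian values and the Owen value}

In this section we apply the two theorems to particular values. Unless otherwise stated, the results hold on each of the four classes $\D$. We start with the question raised in the introduction. A value is \emph{standard} if it follows the standard rule in all two-person games.

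\begin{theo}\label{th:ext}
(a) A value $f$ for TU-games has an extension satisfying DEL and NEU if and only if there is a two-person rule $F$ such that $f(v)=Sh(v^F)$ for all $v\in\D$. The extension is then unique.

(b) The Shapley value is the only standard value that has such an extension, and this extension is the Owen value.

(c) $ESD$ has no extension satisfying DEL and WNEU.
\end{theo}

\begin{proof}
Parts (a) and (b) follow from Theorem \ref{th:main}, because $F$ is the restriction of $f$ to two-person games and the standard rule generates $Ow$.

For (c), suppose that $ESD$ is the underlying value of $Ow^{\bF}$, and use (\ref{eq:test}) with $P=P^n$ and $(x,y,c)=(1,0,1)$. For $n=2$ and $s=1$ it gives $h_{1/2}(1,0,1)=1/2$. For $n=4$ and $s=2$ we have $ESD(w)=ESD(w^\circ)$, so it gives $h_{1/2}(1,0,1)=0$, a contradiction.
\end{proof}

A coalition is \emph{crossing} for $P$ if it is neither contained in a union nor made up of whole unions. The four values of Alonso-Meijide et al.\ (2020) share the following property.

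\bigskip\noindent\textbf{Independence of crossing coalitions (ICC).} A value $g$ satisfies independence of crossing coalitions if $g(N,v,P)=g(N,v',P)$ whenever $v$ and $v'$ differ only on coalitions that are crossing for $P$.

\begin{theo}\label{th:ed}
The only value for TU-games with a priori unions on $\D$ that satisfies DEL, WNEU and ICC is $ED^U$.
\end{theo}

\begin{proof}
$ED^U$ is a bilateral value and it satisfies ICC. Conversely, by Theorem \ref{th:weak} a value with the three properties is some $Ow^{\bF}$. Take a rational $t\in(0,1)$ with denominator $q$, and choose $m\equiv1\pmod q$ so large that $1<tm<m-1$. Notice that $tm$ is not an integer.

Let $P$ have $m$ unions of size $q$. Let $S$ consist of $\lfloor tm\rfloor$ whole unions and $q(tm-\lfloor tm\rfloor)$ players of another union. Then $\mu_P(S)=t$, $\rho_P(S)>0$, and both $S$ and $N\setminus S$ are crossing. By ICC and (\ref{eq:test}), $h_t=0$. Hence every $F_t$ is the equal split.
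\end{proof}

A player $i$ is a \emph{dummy} in $v$ if $v(S\cup i)=v(S)+v(i)$ for all $S\subseteq N\setminus i$.

\bigskip\noindent\textbf{Dummy player property (DUM).} A value $g$ satisfies the dummy player property if $g_i(N,v,P)=v(i)$ whenever $i$ is a dummy in $v$.

\begin{theo}\label{th:owen}
The only value for TU-games with a priori unions on $\D$ that satisfies DEL, WNEU and DUM is the Owen value.
\end{theo}

\begin{proof}
$Ow$ is a bilateral value and it satisfies DUM. Conversely, let $Ow^{\bF}$ satisfy DUM. Take $i\in N$ and $S\subset N\setminus i$ with $1\le s\le n-2$. Form the games $w$ and $w^\circ$ for $S$ and $(x,y,c)$ on the player set $N\setminus i$, and add $i$ to both as a null player. The resulting games can differ only at $S$, $S\cup i$ and their complements. Player $i$ gets zero in both, so the computation that gave (\ref{eq:test}) now gives
\[
0=2h_{s/n}(x,y,c)\,Sh_i(e_S)+2h_{(s+1)/n}(x,y,c)\,Sh_i(e_{S\cup i}).
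\]
As $Sh_i(e_{S\cup i})=-Sh_i(e_S)\neq0$, we get $h_{s/n}=h_{(s+1)/n}$. Any two rationals have a common denominator, so $h_t=h$ does not depend on $t$.

Since $h(x,y,c)=-h(y,x,c)$, it remains to prove that $h(x+a,x,c)=a/2$ whenever $(x+a,x,c)\in\D_2$ and $a>0$. Consider the three-person game in which $v(1)=v(2)=x$, $v(\{1,2\})=c-a$, and player 3 is a dummy with $v(3)=a$. This game belongs to $\D$, and hence $(a,c-a,c)\in\D_2$. In the latter two-person game, DUM gives $h(a,c-a,c)=a-c/2$. In the three-person game without unions, DUM gives
\[
a=\frac{c}{3}+\frac{2}{3}\,h(a,c-a,c)-\frac{2}{3}\,h(x,x+a,c)=\frac{2a}{3}+\frac{2}{3}\,h(x+a,x,c).
\]
Thus $h(x+a,x,c)=a/2$, and every $F_t$ is the standard rule.
\end{proof}

On simple games, Theorem \ref{th:owen} characterizes the Owen power index, and with it the Shapley--Shubik index, without the transfer property of Dubey (1975). In fact, on that class the bilateral values are just the affine combinations of the two values we have singled out.

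\begin{theo}\label{th:mix}
On simple games, the values that satisfy DEL and NEU are exactly
\[
\alpha\,Ow+(1-\alpha)ED^U,\qquad\alpha\in\mathbb{R}.
\]
On $\mathcal{G}$, these are exactly the values that satisfy DEL and NEU and are linear in two-person games.
\end{theo}

\begin{proof}
The map $F\mapsto Ow^F$ is affine, so the rule $c/2+\alpha(x-y)/2$ generates the displayed value. On simple games, every two-person rule has $F(0,0,1)=F(1,1,1)=1/2$ and is determined by $F(1,0,1)$, so it has this form. On $\mathcal{G}$, a linear $F$ with $F(x,y,c)+F(y,x,c)=c$ also has this form. Now apply Theorem \ref{th:main}.
\end{proof}

\section{Concluding remarks}

We finish with some comments on the scope of the results.

\medskip a) By Lemmas \ref{lem:del} and \ref{lem:unique}, DEL and WNEU imply anonymity and QGP. Hence they imply symmetry within unions and symmetry among unions, which are axioms in Owen (1977) and in Alonso-Meijide et al.\ (2020).

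b) Neither DEL nor NEU alone restricts an anonymous value $f$. The extension that ignores the unions satisfies NEU. The extension given by $g^0_i(v,P)=f_k(v/P)/p_k$ for $i\in P_k$ satisfies DEL.

c) DEL cannot be weakened to QGP, because every anonymous $f$ has an extension satisfying QGP and NEU. Let $\delta=f(v)-\frac{1}{n!}\sum_\pi g^0(v,\pi P)$. This vector has zero sum and depends on $P$ only through the sizes of the unions. For $m<n$ and $i\in P_k$, put
\[
g_i(v,P)=g^0_i(v,P)+\frac{n-1}{n-m}\Bigl(\delta_i-\frac{1}{p_k}\sum_{j\in P_k}\delta_j\Bigr),
\]
and put $g(v,P^n)=f(v)$. The correction adds up to zero in each union, so QGP holds. Under the lottery, the expected mean of $\delta$ over the union of $i$ is $\frac{m}{n}\delta_i-(1-\frac{m}{n})\frac{\delta_i}{n-1}=\frac{m-1}{n-1}\delta_i$. Hence the expected correction is $\delta_i$, and NEU holds.

d) The proofs need player sets of unbounded size: Lemma \ref{lem:key} studies games with $n$ players through games with $n(n-1)$ players. They also need the class of games to satisfy (C1) and (C2). We do not know whether Theorem \ref{th:main} holds within the class of convex games.

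e) The Appendix shows that no property can be dropped from Theorems \ref{th:weak}, \ref{th:main}, \ref{th:ed} and \ref{th:owen}.

\section*{References}

\noindent Albizuri MJ (2008). Axiomatizations of the Owen value without efficiency. Mathematical Social Sciences 55, 78-89.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688. arXiv:2401.16918.\newline
\noindent Casajus A (2009). The Shapley value, the Owen value, and the veil of ignorance. International Game Theory Review 11, 453-457.\newline
\noindent Casajus A, Huettner F (2014). Weakly monotonic solutions for cooperative games. Journal of Economic Theory 154, 162-172.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
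\noindent Dubey P (1975). On the uniqueness of the Shapley value. International Journal of Game Theory 4, 131-139.\newline
\noindent Evans RA (1996). Value, consistency, and random coalition formation. Games and Economic Behavior 12, 68-80.\newline
\noindent G\'omez-R\'ua M, Vidal-Puga J (2010). The axiomatic approach to three values in games with coalition structure. European Journal of Operational Research 207, 795-806.\newline
\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2021). New results on egalitarian values for games with a priori unions. Available as arXiv:2401.17338.\newline
\noindent Gon\c{c}alves-Dosantos JC, Mart\'{\i}nez R, S\'anchez-Soriano J (2026). Null player neutrality in TU-games: Egalitarian and Shapley solutions. arXiv:2605.20113.\newline
\noindent Gottlieb DH (1966). A certain class of incidence matrices. Proceedings of the American Mathematical Society 17, 1233-1237.\newline
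\noindent Harsanyi JC (1963). A simplified bargaining model for the $n$-person cooperative game. International Economic Review 4, 194-220.\newline
\noindent Hart S, Mas-Colell A (1989). Potential, value, and consistency. Econometrica 57, 589-614.\newline
\noindent Joosten R (1996). Dynamics, Equilibria and Values. PhD thesis, Maastricht University.\newline
\noindent Khmelnitskaya AB, Yanovskaya EB (2007). Owen coalitional value without additivity axiom. Mathematical Methods of Operations Research 66, 255-261.\newline
\noindent Kohlberg E, Neyman A (2018). Games of threats. Games and Economic Behavior 108, 139-145.\newline
\noindent Lehrer E (1988). An axiomatization of the Banzhaf value. International Journal of Game Theory 17, 89-99.\newline
\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
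\noindent Shapley LS (1953). A value for $n$-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.\newline
\noindent V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.\newline
\noindent Winter E (1992). The consistency and potential for values of games with coalition structure. Games and Economic Behavior 4, 132-144.\newline
\noindent Young HP (1985). Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

\section*{Appendix}

The following examples work on each of the four classes $\D$.

\medskip\noindent a) Independence of the properties in Theorems \ref{th:weak} and \ref{th:main}:
\begin{itemize}
\item $ESD1^U$ satisfies DEL. By Theorem \ref{th:ext}(c), it does not satisfy WNEU.
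\item $ESD3^U$ satisfies NEU, because for each player the expectation of $1/(mp_k)$ under the lottery is $1/n$. By Theorem \ref{th:ext}(c), it does not satisfy DEL.
\item The weighted rule $F_t(x,y,c)=c/2+t(1-t)(x-y)$ generates a value that satisfies DEL and WNEU, but not NEU.
\end{itemize}

\noindent b) Independence of the properties in Theorem \ref{th:ed}:
\begin{itemize}
\item $ESD3^U$ satisfies WNEU and ICC, but not DEL.
\item $ESD1^U$ satisfies DEL and ICC, but not WNEU.
\item $Ow$ satisfies DEL and WNEU, but not ICC.
\end{itemize}

\noindent c) Independence of the properties in Theorem \ref{th:owen}:
\begin{itemize}
\item $g(N,v,P)=Sh(N,v)$ satisfies WNEU and DUM, but not DEL.
\item Let $g(N,v,P)=Ow(N,v,P)$ if $m\ge2$, and let $g(N,v,\{N\})$ be the vector of marginal contributions for the increasing order of the players. Since delegation does not change $m$, this value satisfies DEL and DUM, but not WNEU.
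\item $ED^U$ satisfies DEL and WNEU, but not DUM.
\end{itemize}

\end{document}
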